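\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{Cram\'er type deviations for trimmed $L$-statistics:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.}
{\small We characterize the zones, of any width $o(\sqrt n)$, in which the tails of a heavily trimmed $L$-statistic with a Lipschitz weight function are equivalent to normal tails. The criterion presupposes continuity of the quantile function at the two trimming points and a non-degeneracy condition that is automatic for non-negative weights. In particular, we find the exact smoothness condition in the moderate deviation theorem of Gribkova (2016). The proofs rest on a relative error bound for arbitrary bounded weights, which in regular cases is valid up to $x$ of order $\sqrt n$.}

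\section{Introduction and main results}

A basic problem about large deviations is to determine how far into the tails a normal approximation keeps a small relative error. For sums of independent variables the answer is classical; see \cite{petrov}. For $L$-statistics, sufficient conditions were given by \cite{vv}, \cite{bz} and \cite{ikl}. Logarithmic asymptotics can be found in \cite{gor} and \cite{gz}, and saddlepoint approximations for the trimmed mean in \cite{hjqz}.

Heavily trimmed $L$-statistics were treated by \cite{cvv}, who required a differentiable quantile function. The results closest to ours are two theorems of Gribkova, both for Lipschitz weight functions. \cite{g17} obtained normal tails for $x=o(n^{\varepsilon/(4+2\varepsilon)})$ when the quantile function is H\"older of order $\varepsilon$ near the trimming points. \citet[Theorem~1.1]{g16} obtained them for $x=O(\sqrt{\log n})$ when its modulus of continuity at these points is $O((\log 1/r)^{-1-\varepsilon})$.

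Here we give conditions that are both necessary and sufficient. The main difficulty is that irregularities at the two trimming points may compensate each other. We also bound the relative error, allow non-smooth weights, and describe the tails beyond the normal zone. Our method is to linearize the statistic at the distribution most likely to produce the deviation.

Let $X_1,X_2,\dots$ be i.i.d.\ with distribution function $F$ and left-continuous quantile function $Q=F^{-1}$. Write $X_{i:n}$ for the order statistics and $F_n^{-1}$ for the empirical quantile function. We study
\[
L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n},\qquad
\alpha_n=\frac{k_n}n\to\alpha,\quad \beta_n=\frac{m_n}n\to\beta,
\]
where $0<\alpha<1-\beta<1$. Put $p_1=\alpha$, $p_2=1-\beta$ and $\rho_n=\max(|\alpha_n-\alpha|,|\beta_n-\beta|)$. Fix $0<a<\min(\alpha,\beta)$, and let $\nu$ be the restriction of the measure $dQ$ to $[a/2,1-a/2)$.

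A \emph{weight} is a bounded Borel function $K$ on $\mathbb R$ vanishing outside $[a,1-a]$. With it we associate
\begin{gather*}
L_n(K)=\int KF_n^{-1}\,du,\qquad \mu(K)=\int KQ\,du,\\
\sigma^2(K)=\iint K(s)K(t)(s\wedge t-st)\,\nu(ds)\nu(dt),\\
g(t)=\frac1{\sigma(K)}\int K(s)(s\wedge t-st)\,\nu(ds).
\end{gather*}
Let $H(G)$ be the Kullback--Leibler divergence of a distribution function $G$ on $[0,1]$ from the uniform one, $e(t)=t$, and let $\mathcal B_h=\{G:H(G)\le h^2/2\}$. For $0\le h\le a$ define
\[
M(h)=\sup_{G\in\mathcal B_h}\int K(u)Q(G^{-1}(u))\,du,
\]
and let $M(-h)$ be the corresponding infimum.

Let $J$ be a bounded Borel function on an open interval $I\supset[\alpha,1-\beta]$. Put $K_n=J\one_{[\alpha_n,1-\beta_n)}$, $K_\infty=J\one_{[\alpha,1-\beta)}$ and $\mu_n=\mu(K_n)$. Unless another weight is named, $\mu,\sigma,g,M$ refer to $K_\infty$. We always assume $\sigma>0$.

Let $x_n\ge1$ and $h_n=x_n/\sqrt n\to0$. We call $(x_n)$ a \emph{normal zone} for $L_n$ if, for every $c>0$, uniformly in $0\le x\le cx_n$,
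\begin{equation}\label{zone}
\begin{split}
\PP\{\sqrt n(L_n-\mu_n)/\sigma>x\}&=[1-\Phi(x)](1+o(1)),\\
\PP\{\sqrt n(L_n-\mu_n)/\sigma\le-x\}&=\Phi(-x)(1+o(1)).
\end{split}
\end{equation}
Here $\Phi$ is the standard normal distribution function. By taking complements, \eqref{zone} then holds for negative $x$ as well. We use the following assumptions.

\smallskip\noindent{\bf (i)} {\it $J$ is Lipschitz on $I$.}

\smallskip\noindent{\bf (ii)} {\it $Q$ is continuous at $p_1$ and $p_2$.}

\smallskip\noindent{\bf (iii)} {\it $g(p_1)g(p_2)\ne0$.}

\smallskip\noindent{\bf (iv)} {\it $d_n:=\sum_{i=k_n+1}^{n-m_n}\bigl|c_{i,n}-n\int_{(i-1)/n}^{i/n}J\,du\bigr|=o(\sqrt n/x_n)$.}

\smallskip\noindent
Conditions (i) and (ii) are the usual hypotheses of the central limit theorem for $L_n$. Condition (iii) holds whenever $J\ge0$. Our first result covers the standard trimming, $\rho_n=O(1/n)$.

\begin{theorem}\label{t1}
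Assume {\rm(i)--(iv)}. Let $h_n$ be eventually non-increasing and $\rho_n=o(1/(x_n\sqrt n))$. Then $(x_n)$ is a normal zone for $L_n$ if and only if, for every $c>0$ and $i=1,2$,
\begin{gather}
\sup_{|h|\le ch_n}n|h|\,|M(h)-\mu-\sigma h|\to0,\tag{A}\\
J(p_i)\sup_{|x|\le cx_n}|x|\Bigl[Q\Bigl(p_i+\frac{x+1}{\sqrt n}\Bigr)-Q\Bigl(p_i+\frac x{\sqrt n}\Bigr)\Bigr]\to0.\tag{B}
\end{gather}
\end{theorem}

To make (A) more explicit, put
\[
\omega_0(r)=\sum_{i=1}^2|J(p_i)|\,\nu\bigl((p_i-r,p_i+r)\bigr),\qquad
\omega(r)=\sup_{z\ge1}\frac{\omega_0(zr)}z .
\]
Under (i) and (ii) we shall see that, as $h\to0$,
\begin{equation}\label{expl}
\begin{split}
M(h)-\mu-\sigma h={}&\sum_{i=1}^2(-1)^iJ(p_i)\int_0^{hg(p_i)}[Q(p_i+v)-Q(p_i)]\,dv\\
&+O\bigl(h^2+|h|\,\omega(|h|)^2\bigr).
\end{split}
\end{equation}

\cite{g16} allows any trimming with $\rho_n=O(h_n)$. For that class the criterion reduces to a single condition.

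\begin{theorem}\label{t2}
Assume {\rm(i)--(iii)}, and let $x_nn^{-1/6}$ be eventually non-increasing with limit $0$. Then $(x_n)$ is a normal zone for every $L_n$ satisfying {\rm(iv)} and $\rho_n=O(h_n)$ if and only if $x_n^2\,\omega(h_n)\to0$.
\end{theorem}

\begin{corollary}\label{c1}
Assume {\rm(i)--(iii)}. Then $x_n=\sqrt{\log n}$ is a normal zone for every $L_n$ with $d_n=o(\sqrt{n/\log n})$ and $\rho_n=O(\sqrt{\log n/n})$ if and only if
\begin{equation}\label{logc}
J(p_i)\,[Q(p_i+v)-Q(p_i)]=o\Bigl(\frac1{\log(1/|v|)}\Bigr),\qquad v\to0,\quad i=1,2.
\end{equation}
\end{corollary}

The two criteria are different. Take $J=1$, $\alpha=\beta$, and a symmetric $F$ with $Q(p_i+v)-Q(p_i)=\operatorname{sgn}(v)(\log1/|v|)^{-q}$ for small $v$, where $1/2<q\le1$. Then \eqref{logc} fails. However, the two integrals in \eqref{expl} cancel, and both (A) and (B) hold for $x_n=\sqrt{\log n}$.

Our last theorem concerns an arbitrary weight $K$, which may depend on $n$. Step functions are allowed, so it applies to any bounded array $c_{i,n}$. Let $\osc(u,r)$ be the oscillation of $K$ on $(u-r,u+r)$, and set
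\[
\Omega(G,r)=r+\sup_{z\ge1}\frac1z\int\osc(G(t),zr)\,\nu(dt),\qquad \Omega(r)=\Omega(e,r),
\]
with value $0$ at $r=0$. This modulus measures the roughness of $K$ and $Q$ jointly. We write $\|\cdot\|$ for the supremum norm.

\begin{theorem}\label{t3}
Suppose $|K|\le B$, $\nu(\mathbb R)\le B$ and $\sigma(K)\ge1/B$, and let $\mu,\sigma,g,M$ refer to $K$. There are $c_0,C_0>0$, depending only on $a$ and $B$, with the following properties. For each $h\ge0$ with $\Omega(h)\le c_0$, the supremum $M(h)$ is attained at some $G_h$ such that $\|G_h-e+hg\|\le C_0h\Omega(h)$ and
\begin{equation}\label{main}
\left|\frac{\PP\{L_n(K)>M(h)+s/\sqrt n\}}{1-\Phi(x)}-1\right|\le C_0\delta
\end{equation}
whenever $x=h\sqrt n$, $s\in\mathbb R$ and $\delta:=(1+x)[\Omega(G_h,n^{-1/2})+|s|]\le c_0$. Furthermore, if $x\ge0$ and $\delta':=(1+x)^2\,\Omega((1+x)/\sqrt n)\le c_0$, then
\begin{equation}\label{norm}
\left|\frac{\PP\{\sqrt n(L_n(K)-\mu)/\sigma>x\}}{1-\Phi(x)}-1\right|\le C_0\delta'.
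\end{equation}
Both bounds remain true with $\ge$ in place of $>$ inside the probabilities.
\end{theorem}

Lower tails are obtained by passing to $-K$. The next corollary contains both theorems of Gribkova quoted above. It needs neither (i) nor (iii).

\begin{corollary}\label{c2}
Let $w$ be the modulus of continuity of $J$ on $I$. If {\rm(iv)} holds and
$x_n^2[h_n+w(h_n+\rho_n)+\omega(h_n+\rho_n)]\to0$, then $(x_n)$ is a normal zone for $L_n$.
\end{corollary}

With the threshold $M$ the range is much wider.

\begin{corollary}\label{c3}
{\rm(a)} Let $0<\varepsilon\le1$. Suppose either that $J$ is $\varepsilon$-H\"older and $Q$ is $\varepsilon$-H\"older near $p_1,p_2$, or that $J$ is right-continuous of bounded variation and $Q$ is $\varepsilon$-H\"older near $[p_1,p_2]$. Let $M_n$ refer to $K_n$. Then, for some $c>0$, uniformly in $0\le x\le cn^{\varepsilon/2}$,
\[
\PP\{L_n(K_n)>M_n(x/\sqrt n)\}=[1-\Phi(x)]\bigl(1+O((1+x)n^{-\varepsilon/2})\bigr).
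\]
{\rm(b)} Assume {\rm(i)--(iii)}. If $Q$ is absolutely continuous near $p_i$ and $vQ'(p_i+v)\to0$ as $v\to0$, $i=1,2$, then $\PP\{L_n(K_\infty)>M(x/\sqrt n)\}\sim1-\Phi(x)$ throughout $0\le x=o(\sqrt n)$.
\end{corollary}

All proofs are in Section~\ref{proofs}.

\section{Stochastic approximation for $L_n(K)$}

In this section $K$ is as in Theorem~\ref{t3}, and constants depend only on $a$ and $B$. The function $\Omega(G,\cdot)$ is non-decreasing, and
\begin{equation}\label{om}
\Omega(G,zr)\le z\,\Omega(G,r)\quad(z\ge1),\qquad \Omega(G,r)\le\Omega(r+\|G-e\|).
\end{equation}

Write $X_i=Q(U_i)$ with independent uniform $U_i$, and let $\Gamma_n$ be the empirical distribution function of $U_1,\dots,U_n$. For a bounded Borel function $G$ put
\[
T(G)=\mu-\int\!\!\int_t^{G(t)}K(v)\,dv\,\nu(dt).
\]
This functional is Lipschitz in $\|\cdot\|$. If $G$ is a distribution function with $\|G-e\|\le a/2$, then for $a\le u\le1-a$
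\[
Q(G^{-1}(u))-Q(u)=\int\bigl(\one\{G(t)<u\}-\one\{t<u\}\bigr)\nu(dt),
\]
and hence $T(G)=\int K(u)Q(G^{-1}(u))\,du$.

Pinsker's inequality $2\|G-\widetilde G\|^2\le H(G|\widetilde G)$, where $H(\cdot|\cdot)$ is the Kullback--Leibler divergence, gives $\|G-e\|\le h/2$ on $\mathcal B_h$. So $M(h)=\sup_{\mathcal B_h}T$. The Dvoretzky--Kiefer--Wolfowitz inequality $\PP\{\sqrt n\|\Gamma_n-e\|\ge z\}\le2\exp(-2z^2)$ \citep{massart} gives
\begin{equation}\label{exc}
\PP\{L_n(K)\ne T(\Gamma_n)\}\le2\exp(-na^2/2).
\end{equation}

For a bounded Borel function $\ell$ let $f_\ell(u)=-\int\ell(t)(\one\{u\le t\}-t)\,\nu(dt)$. Then
\[
\int f_\ell\,dG=-\int\ell\,(G-e)\,d\nu,\qquad \|f_\ell\|\le\int|\ell|\,d\nu .
\]
The variable $f_K(U_1)$ has mean $0$ and variance $\sigma^2$, and $\int_0^tf_K\,du=-\sigma g(t)$. In particular, $g$ is Lipschitz and $|g|\le1/2$.

\begin{lemma}\label{l1}
Let $h>0$ and let $\Omega(h)$ be sufficiently small. There exist a maximizer $G_h$ of $T$ on $\mathcal B_h$, a function $\ell$ and a number $\theta>0$ such that:

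{\rm(a)} for $\nu$-almost all $t$ and all $r>0$, the value $\ell(t)$ lies between the infimum and the supremum of $K$ on $(G_h(t)-r,G_h(t)+r)$;

{\rm(b)} $H(G_h)=h^2/2$, and $G_h$ has a density proportional to $\exp(\theta f_\ell)$, with values in $[1/2,2]$;

{\rm(c)} if $\sigma_h^2$ is the variance of $f_\ell$ under $G_h$, then
\[
\theta\sigma_h=h(1+O(h)),\quad \sigma_h=\sigma+O(\Omega(h)),\quad \|G_h-e+hg\|=O(h\Omega(h)).
\]
\end{lemma}

\noindent{\bf Proof.}
The set $\mathcal B_h$ is convex and weakly compact. Its elements are continuous, so it is compact in $\|\cdot\|$. Let $K^j(u)$ be the average of $K$ over $(u-1/j,u+1/j)$. Define $T^j$ by putting $K^j$ in the double integral defining $T$. Then $\sup|T^j-T|=O(1/j)$.

Let $G^j$ maximize $T^j$ on $\mathcal B_h$, and put $\ell^j=K^j\circ G^j$. Since $K^j$ is continuous, differentiation along segments gives $\int\ell^j(G-G^j)\,d\nu\ge0$ for all $G\in\mathcal B_h$. Along a subsequence, $G^j\to G_h$ uniformly and $\ell^j\to\ell$ weakly in $L^2(\nu)$. So $G_h$ maximizes both $T$ and $G\mapsto\int f_\ell\,dG$ on $\mathcal B_h$. For fixed $r$, the bounds in (a) hold for $\ell^j$ when $j$ is large, and they pass to weak limits. Taking rational $r$ proves (a).

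By (a) with $r=h/2$, we have $|\ell(t)-K(t)|\le\osc(t,h)$, whence $\|f_\ell-f_K\|\le\Omega(h)$. Put $\psi(\theta)=\log\int_0^1\exp(\theta f_\ell)\,du$. Then $\psi''(0)^{1/2}=\sigma+O(\Omega(h))$ and $\psi''(\theta)=\psi''(0)(1+O(\theta))$. The distribution $\widetilde G$ with density $\exp(\theta f_\ell-\psi(\theta))$ has
\[
H(\widetilde G)=\theta\psi'(\theta)-\psi(\theta)=\tfrac12\theta^2\psi''(\theta)(1+O(\theta)).
\]
Choose $\theta$ of order $h$ so that this equals $h^2/2$. For $G\in\mathcal B_h$,
\begin{equation}\label{gibbs}
\theta\int f_\ell\,d(G-\widetilde G)=H(G)-H(\widetilde G)-H(G|\widetilde G)\le-2\|G-\widetilde G\|^2 .
\end{equation}
Hence $G_h=\widetilde G$. Its density is $1+hf_K/\sigma+O(h\Omega(h))$, and (b) and (c) follow. $\square$

\medskip
For $h=0$ take $G_0=e$, $\ell=K$ and $\theta=0$. For every distribution function $G$,
\begin{equation}\label{rem}
\begin{gathered}
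T(G)=M(h)+\int f_\ell\,d(G-G_h)+R(G),\\
R(G)=-\int\!\!\int_{G_h(t)}^{G(t)}[K(v)-\ell(t)]\,dv\,\nu(dt),
\end{gathered}
\end{equation}
and Lemma~\ref{l1}(a) yields
\begin{equation}\label{rb}
|R(G)|\le\|G-G_h\|\;\Omega(G_h,\|G-G_h\|).
\end{equation}

Let $\PP_h$ be the law under which the $U_i$ are i.i.d.\ with distribution function $G_h$. Set
\begin{gather*}
\mathbb B_n=\sqrt n(\Gamma_n-G_h),\qquad Z=\|\mathbb B_n\|,\qquad W=\sigma_h^{-1}\int f_\ell\,d\mathbb B_n,\\
\Delta=\sqrt n\,R(\Gamma_n)/\sigma_h,\qquad \lambda=\theta\sigma_h\sqrt n .
\end{gather*}
Under $\PP_h$, the variable $W$ is a standardized sum of bounded i.i.d.\ variables. By \eqref{om} and \eqref{rb},
\begin{equation}\label{db}
|\Delta|\le C(1+Z)^2\,\Omega(G_h,n^{-1/2}).
\end{equation}
The likelihood ratio of the sample is $d\PP/d\PP_h=\exp(-nh^2/2-\lambda W)$. Therefore, for real $y$,
\begin{equation}\label{tilt}
\PP\{T(\Gamma_n)>M(h)+\sigma_hy/\sqrt n\}=\exp(-nh^2/2)\,\EE_h[\exp(-\lambda W);\,W+\Delta>y].
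\end{equation}

\begin{lemma}\label{l2}
Let $K_*$ be a second weight satisfying the hypotheses of Theorem~\ref{t3}, with associated function $g_*$. Put $\gamma=\Omega(h)+\int|K-K_*|\,d\nu$. For $h$ as in Lemma~\ref{l1},
\[
M(h)=T(e-hg_*)+O(h^2+h\gamma^2)=\mu+h\sigma(K_*)+O(h\gamma).
\]
\end{lemma}

\noindent{\bf Proof.}
Write $T=\mu+S+R_*$, where $S(G)=-\int K_*(G-e)\,d\nu$. Then $R_*(e)=0$, and $R_*$ is $\gamma$-Lipschitz on $\{\|G-e\|\le h\}$. As in \eqref{gibbs}, the maximizer $G^*$ of $S$ on $\mathcal B_h$ is an exponential tilt by $f_{K_*}$, so $G^*=e-hg_*+O(h^2)$. Since $\|g-g_*\|=O(\gamma)$, we get $\|G_h-G^*\|=O(h\gamma)$. Thus
\[
0\le T(G_h)-T(G^*)\le R_*(G_h)-R_*(G^*)=O(h\gamma^2).
\]
This proves the first equality. The second follows from $S(e-hg_*)=h\sigma(K_*)$. $\square$

\begin{lemma}\label{l3}
Let $\mathcal S$ be a seminorm such that $\mathcal S(\mathbb B_m)$ is measurable for all $m$. For $n\ge2$, $z\ge0$ and $y\le y'$,
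\[
\PP_h\{y\le W\le y',\ \mathcal S(\mathbb B_n)\ge z\}\le C(y'-y+n^{-1/2})\max_{m}\PP_h\{\mathcal S(\mathbb B_m)\ge z/2\},
\]
where $m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. For $\mathcal S=\|\cdot\|$ the maximum is at most $2\exp(-z^2/2)$.
\end{lemma}

\noindent{\bf Proof.}
Split the sample into halves. If $\mathcal S(\mathbb B_n)\ge z$, the empirical process of one half has seminorm at least $z/2$. Condition on that half. By the Berry--Esseen inequality for the other half, the conditional probability of $y\le W\le y'$ is at most $C(y'-y+n^{-1/2})$. The last assertion is the Dvoretzky--Kiefer--Wolfowitz inequality. $\square$

\begin{remark}{\em
Differentiation of $L$-functionals in the supremum norm goes back to \cite{boos}. The change of measure is Cram\'er's, performed at a dominating point in the spirit of \cite{ney}, and \eqref{gibbs} is the projection identity of \cite{csiszar}. Controlling a nonlinear remainder by concentration of the linear part is a familiar device; see \cite{cs}. The splitting of $K_n$ into a continuous part and two jumps, used below, is a counterpart of the Winsorized weight of \cite{g17}.}
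\end{remark}

\section{Proofs}\label{proofs}

We begin with Theorem~\ref{t3}, on which the other results depend. The standard normal density is denoted by $\varphi$.

\medskip\noindent{\bf Proof of Theorem~\ref{t3}.}
Take $G_h$ from Lemma~\ref{l1}. Put $\epsilon=\Omega(G_h,n^{-1/2})+|s|\ge n^{-1/2}$ and $\Delta'=\Delta-s/\sigma_h$, so that $|\Delta'|\le C\epsilon(1+Z)^2$. The events $\{W+\Delta'>0\}$, $\{W+\Delta'\ge0\}$ and $\{W>0\}$ can differ only where $|W|\le|\Delta'|$. Decompose according to $j\le Z<j+1$ and apply Lemma~\ref{l3}:
\begin{multline*}
\bigl|\EE_h[e^{-\lambda W};W+\Delta'>0]-\EE_h[e^{-\lambda W};W>0]\bigr|\\
\le C\epsilon\sum_{j\ge0}(j+2)^2\exp\bigl(C\lambda\epsilon(j+2)^2-j^2/2\bigr)\le C\epsilon .
\end{multline*}
The last step holds because $\lambda\epsilon\le2\delta$ is small.

The function $y\mapsto e^{-\lambda y}\one\{y>0\}$ has variation at most $2$. By the Berry--Esseen inequality,
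\[
\EE_h[e^{-\lambda W};W>0]=\Psi(\lambda)+O(n^{-1/2}),\qquad
\Psi(\lambda)=\int_0^\infty e^{-\lambda y}\varphi(y)\,dy .
\]
We have $\Psi(x)=e^{x^2/2}[1-\Phi(x)]\asymp(1+x)^{-1}$ and $|\Psi'(x)|\le C(1+x)^{-2}$. Since $\lambda=x(1+O(h))$, it follows that $\Psi(\lambda)=\Psi(x)+O(n^{-1/2})$. Now \eqref{tilt} proves \eqref{main} for $T(\Gamma_n)$. For $h\le a/2$, the probability in \eqref{exc} is $O(\delta)[1-\Phi(x)]$, so \eqref{main} holds for $L_n(K)$.

For \eqref{norm}, take $s=\sigma x-\sqrt n(M(h)-\mu)$. Lemma~\ref{l2} with $K_*=K$ gives $|s|\le Cx\Omega(h)$. By \eqref{om}, $\delta\le C\delta'$, and it remains to adjust $c_0$ and $C_0$. $\square$

\medskip
From now on constants may depend on $F$, $J$, $\alpha$ and $\beta$.

\medskip\noindent{\bf Proof of Corollary~\ref{c2}.}
The weight $K_n$ is the sum of a function with modulus of continuity at most $w$ and the step function $J(\alpha_n)\one_{[\alpha_n,\infty)}-J(1-\beta_n)\one_{[1-\beta_n,\infty)}$. Its oscillation therefore satisfies
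\[
\osc(t,r)\le w(2r)+\sum_i\bigl(|J(p_i)|+w(\rho_n)\bigr)\one\{|t-p_i|<r+\rho_n\}.
\]
Since $w$ is subadditive, the modulus $\Omega_n$ of $K_n$ obeys
\begin{equation}\label{mod}
\Omega_n(r)+\int|K_n-K_\infty|\,d\nu\le C[r+w(r+\rho_n)+\omega(r+\rho_n)].
\end{equation}
In particular, $\sigma(K_n)-\sigma=o(x_n^{-2})$. So \eqref{norm}, applied to $\pm K_n$, proves \eqref{zone} for $L_n(K_n)$.

On $\{\|\Gamma_n-e\|\le a/2\}$ the function $F_n^{-1}$ is bounded by a constant on $[a,1-a]$. On this event,
\begin{equation}\label{pert}
|L_n-L_n(K_n)|\le Cd_n/n,\qquad |L_n(K_n)-L_n(K_\infty)|+|\mu_n-\mu|\le C\rho_n .
\end{equation}
A perturbation of size $o(1/(x_n\sqrt n))$ outside an event of exponentially small probability does not affect \eqref{zone}. This completes the proof. $\square$

\medskip
For the necessity of (B) we need a lemma showing that the two trimming points cannot compensate each other at all scales.

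\begin{lemma}\label{rigid}
Let $(\xi_1,\xi_2)$ be a centered non-degenerate Gaussian vector and $\kappa_1,\kappa_2\in\{-1,1\}$. Let $\mathcal A$ be a family of pairs of convex functions with $A_i(0)=0$ and $0\le A_i(z)\le C(1+z^2)$. Assume that $\mathcal A$ is compact for locally uniform convergence and does not contain $(0,0)$. Put
\[
\Lambda_{\tau,s}=\sum_i\kappa_iA_i(s+\sqrt\tau\,\xi_i),\qquad
\mathcal U(\tau,s)=\tau\log\EE\exp(\eta\Lambda_{\tau,s}/\tau).
\]
If $\eta>0$ is sufficiently small, then for no pair in $\mathcal A$ does $\mathcal U$ have the form $c_1+c_2s$ on $(1,2)\times\mathbb R$.
\end{lemma}

\noindent{\bf Proof.}
Otherwise there are such pairs $A^\eta$ for a sequence $\eta\to0$, and we may assume $A^\eta\to A\in\mathcal A$. By the growth bound, locally uniformly in $(\tau,s)$,
\begin{equation}\label{cum}
\mathcal U^\eta=\eta\,\EE\Lambda^\eta_{\tau,s}+\frac{\eta^2}{2\tau}\Var\Lambda^\eta_{\tau,s}+O(\eta^3).
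\end{equation}
Put $v_i=\Var\xi_i$ and $\bar A_i(\tau,s)=\EE A_i(s+\sqrt\tau\xi_i)$. Then $\partial_\tau\bar A_i=\frac12v_i\partial_s^2\bar A_i$. Also $\partial_s^2\bar A_i$ is a Gaussian convolution of the measure $A_i''$, so it is strictly positive unless $A_i=0$.

Dividing \eqref{cum} by $\eta$, we see that $\sum_i\kappa_i\bar A_i$ has the form $c_1+c_2s$. Hence
\[
\sum_i\kappa_i\,\partial_s^2\bar A_i=0,\qquad \sum_i\kappa_iv_i\,\partial_s^2\bar A_i=0 .
\]
As $A\ne(0,0)$, this forces $\kappa_1=-\kappa_2$, $\partial_s^2\bar A_1=\partial_s^2\bar A_2>0$ and $v_1=v_2=:v$. Gaussian convolution is injective on tempered distributions, so $A_1''=A_2''=:\pi\ne0$.

Since $v_1=v_2$, the operator $\mathcal D=\partial_\tau-\frac v2\partial_s^2$ annihilates $\EE\Lambda^\eta_{\tau,s}$ for \emph{every} $\eta$. It also annihilates $\mathcal U^\eta$. The second-order term of \eqref{cum} therefore gives $\mathcal D\mathcal V=0$ in the sense of distributions, where $\mathcal V=\tau^{-1}\Var\Lambda_{\tau,s}$ is computed for $A$.

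Let $\phi_r$ be the bivariate normal density with both means $s$, both variances $\tau v$ and correlation $r$. Put $E^r_{ij}=\iint A_i'(z_1)A_j'(z_2)\phi_r\,dz_1dz_2$, and let $\varrho<1$ be the correlation of $\xi_1$ and $\xi_2$. The classical identity $\partial_r\phi_r=\tau v\,\partial_{z_1}\partial_{z_2}\phi_r$ gives
\[
\mathcal V=v\int_0^1(E^r_{11}+E^r_{22})\,dr-2v\int_0^\varrho E^r_{12}\,dr .
\]
Next, $\mathcal D\phi_r=-v(1-r)\partial_{z_1}\partial_{z_2}\phi_r$. Thus $\mathcal DE^r_{ij}=-v(1-r)\iint\phi_r\,d\pi\,d\pi$ for all $i,j$. The functions $E_{ij}^r$ are locally bounded in $(\tau,s)$, uniformly in $r$. So for any test function $\zeta\ge0$, $\zeta\ne0$, Fubini's theorem gives
\[
\langle\mathcal D\mathcal V,\zeta\rangle=-2v^2\int_\varrho^1(1-r)\Bigl\langle\iint\phi_r\,d\pi\,d\pi,\ \zeta\Bigr\rangle dr<0 .
\]
This is a contradiction. $\square$

\medskip\noindent{\bf Proof of Theorem~\ref{t1}.}
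Let $K=K_\infty$. By \eqref{exc} and \eqref{pert} we may replace $L_n-\mu_n$ by $T(\Gamma_n)-\mu$. With $b_1=J(p_1)$ and $b_2=-J(p_2)$,
\begin{equation}\label{split}
K=K^c+b_1\one_{[p_1,\infty)}+b_2\one_{[p_2,\infty)},\qquad K^c\text{ Lipschitz}.
\end{equation}
Splitting the supremum defining $\omega$ at $z=r^{-1/2}$, we have for $r\le1$
\begin{equation}\label{oo}
\omega_0(r)\le\omega(r)\le\omega_0(\sqrt r)+C\sqrt r .
\end{equation}
By (ii), $\Omega(r)\le C(r+\omega(r))\to0$ as $r\to0$. For $h<0$, let $G_h$ be the distribution given by Lemma~\ref{l1} for $-K$ and $|h|$. Then $G_h=e-hg+o(h)$ for both signs of $h$. Define
\[
V_h(r)=\sum_i|b_i|\,\nu\{t:|G_h(t)-p_i|<r\},\qquad
D(n,h)=|h|\sup_{r\ge n^{-1/2}}\frac{V_h(r)}r .
\]
From \eqref{split} and from $V_h(r)\le\omega_0(r+|h|)$, respectively,
\begin{gather}
\sqrt n\,|h|\,\Omega(G_h,n^{-1/2})\le D(n,h)+C|h|,\label{od}\\
|h|V_h(r)/r\le(1+|h|/r)\,\omega(|h|).\label{large}
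\end{gather}
Put $g_0=\frac14\min_i|g(p_i)|>0$ and consider the condition
\begin{equation}
\sup_{|h|\le ch_n}D(n,h)\to0\quad\text{for every }c>0.\tag{D}
\end{equation}
We show that (B) and (D) are equivalent, that under (D) the zone is normal exactly when (A) holds, and that a normal zone forces (D).

\smallskip\noindent{\it Step 1: {\rm(B)} implies {\rm(D)}.}
The range $r\ge g_0|h|$ is covered by \eqref{large}. Let $n^{-1/2}\le r<g_0|h|$. The set $\{t:|G_h(t)-p_i|<r\}$ is an interval of length at most $4r$. Since $G_h=e-hg+o(h)$, its points satisfy $2g_0|h|\le|t-p_i|\le|h|$. It is covered by at most $5r\sqrt n$ intervals $[u,u+n^{-1/2})$ with $u$ in its closure. If $b_i\ne0$, then by (B) each of these has $\nu$-measure $o(1)/(\sqrt n|h|)$, uniformly. Hence $|h|V_h(r)/r=o(1)$.

\smallskip\noindent{\it Step 2: {\rm(D)} implies {\rm(B)}.}
Fix $c$, put $c'=c/g_0$, and let $0<h\le c'h_n$. Let $G$ be any maximizer of $T$ on $\mathcal B_h$, and $d=\|G-G_h\|$. By \eqref{gibbs}--\eqref{rb},
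\[
2d^2\le\theta R(G)\le\theta d\,\Omega(G_h,d).
\]
If $d\ge n^{-1/2}$, then \eqref{om} and \eqref{od} give $2\le\theta\sqrt n\,\Omega(G_h,n^{-1/2})=o(1)$. So $d<n^{-1/2}$ for large $n$.

Every limit point of $G_{h'}$ as $h'\to h$ is such a maximizer. Indeed, $H$ is lower semicontinuous, and $e+\min(1,(h'/h)^2)(G_h-e)\in\mathcal B_{h'}$ by convexity. Therefore
\begin{equation}\label{jump}
\limsup_{h'\to h}\|G_{h'}-G_h\|\le n^{-1/2}.
\end{equation}
The same holds for $-c'h_n\le h<0$, and trivially for $h=0$.

Let $u=p_i+x/\sqrt n$ with $|x|\le cx_n$. The function $h\mapsto G_h(u)-p_i$ has opposite signs at $\pm c'h_n$. By \eqref{jump}, some $h$ in between has $|G_h(u)-p_i|\le n^{-1/2}$. For this $h$ we have $|x|\le\sqrt n|h|+1$, and so
\begin{align*}
|x|\,|b_i|\,\nu\bigl([u,u+n^{-1/2})\bigr)&\le(\sqrt n|h|+1)V_h(3n^{-1/2})\\
&\le3D(n,h)+\omega_0(3n^{-1/2}+|h|)=o(1).
\end{align*}

\smallskip\noindent{\it Step 3: under {\rm(D)}, the zone is normal if and only if {\rm(A)} holds.}
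By Theorem~\ref{t3}, \eqref{om} and \eqref{od},
\begin{equation}\label{cram}
\PP\{T(\Gamma_n)>M(x/\sqrt n)+s/\sqrt n\}\sim1-\Phi(x)
\end{equation}
uniformly for $0\le x\le cx_n$ and $(1+x)|s|=o(1)$. Put
\[
x^*=\sqrt n\,[M(x/\sqrt n)-\mu]/\sigma .
\]
By Lemma~\ref{l2}, $x^*=x(1+o(1))$ uniformly. Condition (A) for $h\ge0$ says that $x(x^*-x)\to0$ uniformly. If it holds, take $s=\sigma(x-x^*)$ in \eqref{cram} to get the first relation in \eqref{zone}. Conversely, that relation and \eqref{cram} with $s=0$ give $1-\Phi(x^*)\sim1-\Phi(x)$. Since $\varphi(y)/(1-\Phi(y))\ge y$, this forces $x(x^*-x)\to0$. The lower tail corresponds in the same way to $h\le0$.

\smallskip\noindent{\it Step 4: choice of a critical sample size.}
It remains to derive a contradiction when the zone is normal and (D) fails. After replacing $K$ by $-K$ if necessary, there are $c,\eta_0>0$ and a sequence of pairs $(\bar n,h)$ with $\bar n\to\infty$, $0<h\le ch_{\bar n}$ and $D(\bar n,h)\ge\eta_0$. Limits below are taken along this sequence.

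Fix a small $\eta\in(0,\eta_0)$. The constants $C$ below do not depend on $\eta$. Let $n\le\bar n$ be the least integer with $D(n,h)\ge\eta$, and put $x=h\sqrt n$. By \eqref{large}, $\eta\le(1+x)\omega(h)$, so $x\to\infty$. Since $D(n-1,h)<\eta$ and $V_h$ is monotone,
\begin{equation}\label{crit}
xV_h(z/\sqrt n)\le2\eta z\quad(z\ge1),\qquad xV_h(2/\sqrt n)\ge\eta .
\end{equation}

By Lemma~\ref{l1}(a), there are $\vartheta_i\in[0,1]$ such that, $\nu$-almost everywhere,
\[
\ell=K^c\circ G_h+\sum_ib_i\bigl(\one\{G_h>p_i\}+\vartheta_i\one\{G_h=p_i\}\bigr).
\]
Put $\chi_i(u,y)=(u+y)^+-u^+-y(\one\{u>0\}+\vartheta_i\one\{u=0\})$. This function is positively homogeneous, and it is convex and $1$-Lipschitz in $y$. Moreover,
\[
0\le\chi_i(u,y)\le|y|\one\{|u|<|y|\},\qquad \chi_i(u,y)+\chi_i(u,-y)=(|y|-|u|)^+ .
\]
Define the convex functions
\[
A_{i,n}(z)=\frac{x|b_i|}{\eta\sigma}\int\chi_i\bigl(\sqrt n(G_h(t)-p_i),\,-g(p_i)z\bigr)\,\nu(dt).
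\]
By \eqref{crit}, they belong to the family $\mathcal A$ of convex pairs with
\[
A_i(0)=0,\quad 0\le A_i(z)\le C(1+z^2),\quad \sum_i[A_i(1/g_0)+A_i(-1/g_0)]\ge1/\sigma .
\]
This family is compact, excludes $(0,0)$, and does not depend on $\eta$. Passing to a subsequence, we assume $A_{i,n}\to A_i$ locally uniformly. Put $\kappa_i=-1$ if $b_i>0$, and $\kappa_i=1$ otherwise.

Let $(W^\circ,B_1,B_2)$ be centered Gaussian with the covariance matrix of
\[
\bigl(f_K(U_1)/\sigma,\ \one\{U_1\le p_1\},\ \one\{U_1\le p_2\}\bigr).
\]
This matrix is non-singular, because $\sigma>0$ and $f_K$ is continuous at $p_1,p_2$ by (ii). Since $\EE W^\circ B_i=-g(p_i)$, the variables $\xi_i=-B_i/g(p_i)-W^\circ$ form a non-degenerate Gaussian vector independent of $W^\circ$. Let $\mathcal U$ be the function of Lemma~\ref{rigid} for these $A_i,\kappa_i,\xi_i$ and $\eta$.

\smallskip\noindent{\it Step 5: tails near the critical sample size.}
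Fix $\tau\in(1,2)$ and $s\in\mathbb R$. Keep $h$, but take a sample of size $N=\lfloor n/\tau\rfloor$. The symbols $W,Z,\Delta,\lambda$ now refer to this sample. Put
\[
s_N=s\sqrt{N/n},\qquad Y=\lambda(W-s_N),\qquad z_i=-\sqrt{n/N}\;\mathbb B_N(p_i)/g(p_i).
\]
We claim that
\begin{equation}\label{loc}
\lambda\,\EE_h[e^{-Y};\,Y+\lambda\Delta>0]\to\varphi(s/\sqrt\tau)\exp\bigl(\mathcal U(\tau,s)/\tau\bigr).
\end{equation}

Write $\mathbf m=\lambda\PP_h$, and note that $\lambda\to\infty$ and $\lambda/\sqrt N\to0$. By \eqref{db}, \eqref{od} and \eqref{crit}, eventually $|\lambda\Delta|\le C\eta(1+Z)^2$. Lemma~\ref{l3} gives
\begin{equation}\label{cell}
\mathbf m\{l\le Y<l+1,\ Z\ge j\}\le Ce^{-j^2/2}.
\end{equation}
So the cell $\{l\le Y<l+1,\ j\le Z<j+1\}$ contributes at most $Ce^{-l-j^2/2}$ to the left side of \eqref{loc}. It contributes nothing unless $l\ge-C\eta(j+2)^2-1$. For small $\eta$ these bounds are summable over integers $l$ and $j\ge0$. As $|z_i|\le CZ$, the contribution from outside the event $\mathcal E_b=\{|Y|,|z_1|,|z_2|\le b\}$ tends to $0$ uniformly as $b\to\infty$.

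Now fix $b$. By \eqref{rem} and \eqref{split},
\[
\lambda\Delta=O(hZ^2)-\frac{\theta N}{\sqrt n}\sum_ib_i\int\chi_i\bigl(\sqrt n(G_h(t)-p_i),\,\sqrt{n/N}\,\mathbb B_N(t)\bigr)\nu(dt),
\]
where $\theta N/\sqrt n\sim x/(\sigma\tau)$. On $\{Z\le j\}$, with $j\ge1$ fixed, only those $t$ with $|G_h(t)-p_i|<2j/\sqrt n$ contribute. Eventually they satisfy $|t-p_i|\le h$. By \eqref{crit}, replacing $\mathbb B_N(t)$ by $\mathbb B_N(p_i)$ then changes the expression by at most $Cj\,\mathcal S(\mathbb B_N)$, where
\[
\mathcal S(\mathbb B)=\max_i\sup_{|t-p_i|\le h}|\mathbb B(t)-\mathbb B(p_i)|.
\]
Under $\PP_h$, the process $\mathbb B_m$ is a uniform empirical process composed with the $2$-Lipschitz function $G_h$. Its asymptotic equicontinuity and Lemma~\ref{l3} give $\mathbf m\{|Y|\le b,\ \mathcal S(\mathbb B_N)\ge\epsilon\}\to0$ for each $\epsilon>0$. Together with \eqref{cell}, this shows that on $\mathcal E_b$
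\[
\lambda\Delta-\frac\eta\tau\sum_i\kappa_iA_i(z_i)\to0\quad\text{in $\mathbf m$-measure}.
\]

We now use the multivariate Berry--Esseen theorem \citep{bentkus}: for normalized sums of $N$ centered i.i.d.\ vectors in $\mathbb R^3$ with identity covariance and bounded third moment, the error of normal approximation is $O(N^{-1/2})$ uniformly over convex sets. It applies, after standardization, to $(W,\mathbb B_N(p_1),\mathbb B_N(p_2))$, whose covariance matrix tends to that of $(W^\circ,B_1,B_2)$. The error multiplied by $\lambda$ tends to $0$. Hence, on bounded boxes, the image of $\mathbf m$ under $(Y,z_1,z_2)$ converges to
\[
\varphi(s/\sqrt\tau)\,dy\otimes\operatorname{Law}(s+\sqrt\tau\xi_1,\,s+\sqrt\tau\xi_2).
\]
The graph $y=-\frac\eta\tau\sum_i\kappa_iA_i(z_i)$ is a null set for this measure, so we may pass to the limit on $\mathcal E_b$. Letting $b\to\infty$ and using $\int_{-q}^\infty e^{-y}dy=e^q$ proves \eqref{loc}.

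\smallskip\noindent{\it Step 6: the contradiction.}
Let $P=\PP\{T(\Gamma_N)>M(h)+\sigma_hs/\sqrt n\}$. By \eqref{tilt} and \eqref{loc},
\[
\tau\log\bigl(P\,x\sqrt{2\pi/\tau}\bigr)=-\frac{x^2}2-\theta\sigma_h\sqrt n\,s-\frac{s^2}2+\mathcal U(\tau,s)+o(1).
\]
With $x^*$ as in Step~3, the standardized threshold in $P$ is $\sqrt{N/n}\,(x^*+s\sigma_h/\sigma)\sim h\sqrt N$. It lies in the zone, because $N\le\bar n$ implies $h\le ch_{\bar n}\le ch_N$. So \eqref{zone} gives
\[
\tau\log\bigl(P\,x\sqrt{2\pi/\tau}\bigr)=-\frac{(x^*)^2}2-\frac{\sigma_hx^*}\sigma\,s-\frac{s^2}2+o(1).
\]
Comparing the two displays, we see that $\mathcal U$ is a pointwise limit of functions $c_1+c_2s$ whose coefficients do not depend on $(\tau,s)$. Thus $\mathcal U$ has this form itself. For small $\eta$ this contradicts Lemma~\ref{rigid}. $\square$

\medskip\noindent{\bf Proof of \eqref{expl}.}
Apply Lemma~\ref{l2} with $K_*=K=\pm K_\infty$. Up to the error in \eqref{expl}, the difference $M(h)-\mu-\sigma h$ equals
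\[
-\int\!\!\int_t^{t-hg(t)}[K_\infty(v)-K_\infty(t)]\,dv\,\nu(dt).
\]
The Lipschitz part in \eqref{split} contributes $O(h^2)$. The jump at $p_i$ involves only $|t-p_i|\le|h|$, where $g(t)$ may be replaced by $g(p_i)$ at a cost of $O(h^2)$. By Fubini's theorem it then contributes $-b_i\int_0^{hg(p_i)}[Q(p_i+v)-Q(p_i)]\,dv$. $\square$

\medskip\noindent{\bf Proof of Theorem~\ref{t2}.}
Sufficiency is contained in Corollary~\ref{c2}. For necessity, suppose $x_n^2\omega(h_n)\ge2\eta>0$ along a subsequence. Choose $r\ge h_n$ with $\omega_0(r)/r\ge\omega(h_n)/(2h_n)$. Then
\[
\omega(r)\le2\omega_0(r),\qquad \omega_0(r)/r\ge\eta/(nh_n^3)\to\infty .
\]
So $r\to0$ and $r=o(\omega_0(r))$, while $\omega_0(r)\to0$ by (ii). Put
\[
N=\lfloor\eta/(r^2\omega_0(r))\rfloor,\qquad x=r\sqrt N .
\]
Then $x^2\omega_0(r)\to\eta$ and $x\to\infty$. Also $Nr^3\le nh_n^3$, whence $N\le n$. Since $nh_n^3$ is eventually non-increasing, $r\le h_N$. Passing to a further subsequence, we may assume that the values of $N$ increase.

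Choose $i$ with $|J(p_i)|\,\nu((p_i-r,p_i+r))\ge\omega_0(r)/2$. We define two trimming schemes, marked $+$ and $-$. At sample size $N$, their $i$-th trimming points are multiples of $1/N$ such that
\[
q^-\in[p_i-3r,p_i-2r],\qquad q^+\in[p_i+2r,p_i+3r].
\]
This is possible because $Nr\to\infty$. All remaining trimming points, at all sample sizes, are obtained by rounding $p_1$ and $p_2$. Both schemes satisfy $\rho_n=O(h_n)$. We take coefficients with $d_n=0$.

Let $K^\pm,\mu^\pm,M^\pm$ refer to the two schemes at size $N$. By \eqref{mod}, their moduli at $2r$ and the integrals $\int|K^\pm-K_\infty|\,d\nu$ are $O(\omega_0(r))=O(x^{-2})$. Theorem~\ref{t3} and Lemma~\ref{l2}, with $h=r$ and $K_*=K_\infty$, give
\begin{gather*}
\PP\{L_N(K^\pm)>M^\pm(r)\}\sim1-\Phi(x),\\
x^\pm:=\sqrt N\,[M^\pm(r)-\mu^\pm]/\sigma=x+O(1/x).
\end{gather*}
If the zone were normal for both schemes, we would have $1-\Phi(x^\pm)\sim1-\Phi(x)$, and so $x^+-x^-=o(1/x)$. On the other hand, the first formula of Lemma~\ref{l2} gives
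\[
\frac{\sigma|x^+-x^-|}{\sqrt N}=\Bigl|\int\!\!\int_{t-rg(t)}^tJ(v)\one\{q^-\le v<q^+\}\,dv\,\nu(dt)\Bigr|+o(r\omega_0(r)).
\]
Only $t$ with $|t-p_i|\le4r$ contribute. Since $J(p_i)g(p_i)\ne0$, all contributions have the same sign. For $|t-p_i|<r$ the inner integral is $rJ(p_i)g(p_i)(1+o(1))$. Therefore $\liminf x|x^+-x^-|\ge\eta|g(p_i)|/(2\sigma)>0$, a contradiction. $\square$

\medskip\noindent{\bf Proof of Corollary~\ref{c1}.}
Here $\log(1/h_n)\sim\frac12\log n$. By \eqref{oo} and monotonicity, $\omega(h_n)\log n\to0$ is equivalent to $\omega_0(r)\log(1/r)\to0$, which is \eqref{logc}. Apply Theorem~\ref{t2}. $\square$

\medskip\noindent{\bf Proof of Corollary~\ref{c3}.}
(a) In both cases $\sigma(K_n)\to\sigma$. Let $G$ have a density in $[1/2,2]$, with $\|G-e\|$ small. We claim that the oscillation of $K_n$ satisfies $\int\osc(G(t),r)\,\nu(dt)\le Cr^\varepsilon$ for large $n$. Only small $r$ need be considered. In the first case the claim follows from the decomposition of $K_n$ in the proof of Corollary~\ref{c2}. In the second case the integral is at most
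\[
\int\nu\{t:|G(t)-v|<r\}\,|dK_n|(v)\le Cr^\varepsilon .
\]
Hence $\Omega(G,r)\le Cr^\varepsilon$ for $r\le1$. Use this for $G=e$ and $G=G_h$, and apply \eqref{main} with $s=0$.

(b) Condition (B) holds for every $x_n=o(\sqrt n)$. For $|x|\le2$ this follows from (ii). For $|x|>2$ it follows by integrating $Q'(p_i+v)=o(1/|v|)$. Step~1 and the derivation of \eqref{cram} do not use the monotonicity of $h_n$, so \eqref{cram} and \eqref{exc} give the result. $\square$

\end{document}
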